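\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Finite-Time Adaptive Fuzzy Tracking for State Constrained Pure-Feedback Systems under the Feasibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking theorem of Wu, Wang and Ma for pure-feedback systems with full state constraints. Their controller is kept, and so is their feasibility condition, by which each virtual control stays inside the next state constraint with a margin. For a known control direction, the tracking error enters a prescribed band by a prescribed time, the constraints hold, and all signals are semi-globally uniformly ultimately bounded. The proof needs neither a composite Lyapunov function nor fuzzy approximation, and it estimates only the last equation of the plant. For an unknown direction, global existence, tracking and the constraints are proved under the same condition. The further claim that the Nussbaum variable is bounded for all time is disproved by a counterexample, and is restored by a dead zone. An off-line sufficient test for feasibility is also given for a known direction.
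\end{abstract}

\noindent\textbf{Keywords:} Pure-feedback systems, state constraints, prescribed performance, feasibility condition, Nussbaum gain.

\section{Introduction}
Barrier Lyapunov functions are a standard way of enforcing constraints in backstepping. \cite{tee2009} used them for output constraints. \cite{tee2011} treated state constraints, at the price of a feasibility condition on the virtual controls. \cite{tee2012} relaxed this condition by integral barrier functionals, and \cite{tang2015} studied state constrained pure-feedback systems with disturbances. \cite{zhao2019} avoided the condition for strict-feedback systems by a different design. Wu, Wang and Ma \cite{wu2023} combined integral barriers, fuzzy adaptation and a performance bound that settles in finite time. Their proof builds a Lyapunov function in $n$ stages. Each stage approximates the unknown dynamics and applies Young's inequality to the cross terms, including those produced by differentiating the preceding virtual control.

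Another line of work studies a maximal solution directly and shows that it stays in a compact subset of the domain of the controller. \cite{irs2002} argued in this way for funnel control, which is surveyed in \cite{bir2023}. \cite{br2014} obtained prescribed performance for unknown pure-feedback systems without approximators, and \cite{mishra2023} included input constraints for strict-feedback systems. These are the simplest related proofs known to us, and we borrow their continuation argument. They concern other controllers, and they still treat $n$ error equations in turn, bounding the derivative of each virtual control on the way.

Unknown control directions are usually handled by the oscillating gains of \cite{nussbaum1983}. \cite{ge2004} gave the lemma for time-varying coefficients on which \cite{wu2023} relies. \cite{psillakis2010} pointed out that such tools yield boundedness on finite intervals but not, in general, for all time, and proposed a hysteretic dead zone as a remedy.

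In this paper we analyze the controller of \cite{wu2023} under the hypotheses of that work. The key observation is that each control law equals minus a barrier variable times a gain that is at least one. The feasibility condition, which bounds the virtual controls, therefore already bounds the first $n-1$ barrier variables. The contributions are as follows.

(1) For a known control direction, the conclusions of \cite{wu2023} are proved in full (Theorem 1). The first $n-1$ stages reduce to one algebraic inequality and a scalar comparison, and the last stage to the sign of $\dot x_n$. No ideal weights, approximation errors or estimates of derivatives of virtual controls appear.

(2) For an unknown direction, global existence, tracking and the constraints are proved for the Nussbaum controller of \cite{wu2023} without quoting a Nussbaum lemma (Theorem 2). One assertion of \cite{wu2023} is not recovered, because it is false: with this controller, not all signals need be bounded on $[0,\infty)$ (Example 2). Theorem 2 also shows that they are bounded once a dead zone is inserted.

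Section 2 states the problem. Section 3 contains the controller and the proofs. Section 4 discusses the feasibility condition, Section 5 gives two examples, and Section 6 concludes.

\section{Problem Statement and Preliminaries}
Let $n\ge2$ and consider
\begin{equation}\label{plant}
\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t),\quad i=1,\ldots,n,\qquad x_{n+1}=u,\qquad y=x_1,
\end{equation}
where $\bar x_i=[x_1,\ldots,x_i]^T$ and $x=\bar x_n$. The $f_i$ are unknown smooth functions, and the $d_i$ are measurable with $|d_i|\le D_i$. The state must remain in $\Omega_x=\{x:|x_i|<k_{ci},\ i=1,\ldots,n\}$. The tracking error $z_1=x_1-y_d$ must satisfy $|z_1|<\mu$, where
\begin{equation}
\mu(t)=\mu_{T_0}+(\mu_0^\lambda-\lambda\tau t)_+^{1/\lambda},\qquad \mu_{T_0},\mu_0,\tau>0,\quad 0<\lambda<1/n,
\end{equation}
and $s_+=\max\{s,0\}$. The function $\mu$ is nonincreasing and equals $\mu_{T_0}$ from the time $T_0=\mu_0^\lambda/(\lambda\tau)$ on. Since $1/\lambda>n$, it has $n$ bounded continuous derivatives. For $|z_1|<\mu$ put
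\begin{equation}
e=\tan\frac{\pi z_1}{2\mu},\qquad \varphi=\frac{\pi(1+e^2)}{2\mu},\qquad w_1=e\varphi .
\end{equation}

The only result that we quote is the continuation theorem for differential equations.

\begin{lemma}\label{ode}
{\rm\cite[Section I.5]{hale}} Let $O$ be an open set of pairs $(r,\xi)$ and let $F$ be locally Lipschitz on $O\times\mathbb R^n$. Let $r(\cdot)$ be continuous, let $d(\cdot)$ be measurable and bounded, and let $(r(0),\xi(0))\in O$. Then $\dot\xi=F(r(t),\xi,d(t))$ has a unique maximal, locally absolutely continuous solution with $(r,\xi)\in O$, defined on some $[0,\omega)$. If $(r,\xi)$ stays in a compact subset of $O$, then $\omega=\infty$.
\end{lemma}

\begin{lemma}\label{barrier}
{\rm(a)} If $|w_1|\le c$, then $|z_1|\le\nu\mu$ with $\nu=\frac2\pi\arctan\frac{2c\mu(0)}\pi<1$.

{\rm(b)} If $|s|<k$, $|\alpha|\le\bar\alpha<k$ and $|s-\alpha|\le c\,(1-s^2/k^2)$, then $k-|s|\ge(k-\bar\alpha)/(1+2c/k)$.
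\end{lemma}
\begin{proof}
Part (a) follows from $|w_1|\ge\pi|e|/(2\mu(0))$. For (b), $1-s^2/k^2\le2(k-|s|)/k$ gives $k-\bar\alpha\le(k-|s|)+|s-\alpha|\le(k-|s|)(1+2c/k)$.
\end{proof}

The assumptions are those of \cite{wu2023}.

\begin{assumption}
There are constants with $0<g_{i0}\le\partial f_i/\partial x_{i+1}\le g_{i1}$ for $x\in\Omega_x$, $u\in\mathbb R$ and $i=1,\ldots,n$.
\end{assumption}

\begin{assumption}
The reference $y_d$ and its first $n$ derivatives are continuous and bounded. Moreover $|y_d|\le A_0$, and $\mu$ is chosen with $A_0+\mu(0)<k_{c1}$.
\end{assumption}

We write $r=(y_d,\ldots,y_d^{(n)},\mu,\ldots,\mu^{(n)})$. The closure $\mathcal R$ of the range of $r(\cdot)$ is compact, and $\mu_{T_0}\le\mu\le\mu(0)$ on it. Differential relations below hold almost everywhere.

\section{Controller Design and Analysis}
We first rewrite the controller of \cite{wu2023}. For $i=2,\ldots,n$ let
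\begin{equation}
z_i=x_i-\alpha_{i-1},\qquad q_i=1-\frac{x_i^2}{k_{ci}^2},\qquad w_i=\frac{z_i}{q_i}.
\end{equation}
The barrier variable $w_i$ is called $k_{zi}$ in \cite{wu2023}. After the substitution $z_i=q_iw_i$, every term of the $i$th control law contains the factor $w_i$. With $u=\alpha_n$, the control and adaptation laws become
\begin{equation}\label{law}
\alpha_i=-G_iw_i,\qquad G_i=1+P_i+\hat\theta_iQ_i,\qquad
\dot{\hat\theta}_i=\beta_i\big(Q_iw_i^2-\sigma_i\hat\theta_i\big),\qquad i=1,\ldots,n,
\end{equation}
where
\begin{align*}
P_1&=\frac{K_1}{\varphi^2}+\frac{\dot y_d^2}2+\frac12\Big(\frac{\dot\mu z_1}{\mu}\Big)^2,
&Q_1&=\frac{\|S_1\|^2}{2a_1^2},\\
P_i&=K_iq_i+\frac{q_i^2}2\big(w_{i-1}^2+\rho_{i-1}^2R_i\big),
&Q_i&=\frac1{2a_i^2}\Big(\|S_i\|^2+q_i^2\rho_{i-1}^2\sum_{j=1}^{i-1}\Big\|\frac{\partial\alpha_{i-1}}{\partial x_j}S_j\Big\|^2\Big)
\end{align*}
for $i\ge2$. Here $K_i,a_i,\beta_i,\sigma_i>0$ are design constants, $S_i(\bar x_i)$ is a vector of normalized Gaussian basis functions, and
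\begin{align*}
\rho_{i-1}&=\int_0^1\frac{k_{ci}^2\,ds}{k_{ci}^2-(\alpha_{i-1}+sz_i)^2},\\
R_i&=\sum_{j=1}^{i-1}\Big[(2+x_{j+1}^2)\Big(\frac{\partial\alpha_{i-1}}{\partial x_j}\Big)^2+\Big(\frac{\partial\alpha_{i-1}}{\partial\hat\theta_j}\dot{\hat\theta}_j\Big)^2\Big]
+\sum_{j=0}^{i-1}\Big[\Big(\frac{\partial\alpha_{i-1}}{\partial y_d^{(j)}}y_d^{(j+1)}\Big)^2+\Big(\frac{\partial\alpha_{i-1}}{\partial\mu^{(j)}}\mu^{(j+1)}\Big)^2\Big].
\end{align*}

Put $p_i=(r,\bar x_i,\hat\theta_1,\ldots,\hat\theta_{i-1})$. The formulas are defined on the open sets
\[
O_1=\{p_1:|z_1|<\mu\},\qquad O_i=\{p_i:\ p_{i-1}\in O_{i-1},\ |\alpha_{i-1}|<k_{ci},\ |x_i|<k_{ci}\}.
\]
We use only the following evident properties: \emph{$P_i$ and $Q_i$ are smooth nonnegative functions of $p_i\in O_i$, and they involve derivatives of $y_d$ and $\mu$ of order at most $i$.} In particular, it does not matter that \cite{wu2023} starts the second sum in $R_i$ at $j=1$ when $i\ge3$.

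Initial data are called \emph{admissible} if $p_n(0)\in O_n$ and all $\hat\theta_i(0)\ge0$. The first requirement says that the controller is defined at $t=0$. The second is used tacitly in \cite{wu2023}, where each control coefficient is replaced by its lower bound. Let $[0,\omega)$ be the maximal interval on which the solution exists with $p_n\in O_n$. The \emph{feasibility condition} is that, for some constants $\bar\alpha_i$,
\begin{equation}\label{F}
|\alpha_i(t)|\le\bar\alpha_i<k_{c(i+1)},\qquad 0\le t<\omega,\quad i=1,\ldots,n-1. \tag{F}
\end{equation}
It follows from the condition imposed in \cite{wu2023}; see Section 4.

Assume admissible data and (\ref{F}). On $[0,\omega)$ we have $|z_1|<\mu$, hence $|x_1|<A_0+\mu(0)<k_{c1}$ and $x\in\Omega_x$. The task is to prove that $\omega=\infty$ and that the signals are bounded. Since $\dot{\hat\theta}_i\ge-\beta_i\sigma_i\hat\theta_i$, every $\hat\theta_i$ stays nonnegative, and so $G_i\ge1$.

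\medskip
\textbf{Step $i$} ($i=1,\ldots,n-1$)\textbf{:} From $G_i\ge1$ and (\ref{F}),
\begin{equation}\label{key}
w_i^2+\hat\theta_iQ_iw_i^2\le G_iw_i^2\le\alpha_i^2\le\bar\alpha_i^2 .
\end{equation}
Thus $\hat\theta_i\dot{\hat\theta}_i\le\beta_i(\bar\alpha_i^2-\sigma_i\hat\theta_i^2)$, and
\begin{equation}\label{first}
|w_i(t)|\le\bar\alpha_i,\qquad
\hat\theta_i(t)^2\le\frac{\bar\alpha_i^2}{\sigma_i}+\Big(\hat\theta_i(0)^2-\frac{\bar\alpha_i^2}{\sigma_i}\Big)\exp(-2\beta_i\sigma_it).
\end{equation}

\textbf{Step $n$:} Let $M=D_n+\sup_{\Omega_x}|f_n(x,0)|$, which is finite. By the mean value theorem,
\begin{equation}\label{last}
\dot x_n=f(t)+g(t)u,\qquad |f(t)|\le M,\qquad g_{n0}\le g(t)\le g_{n1}.
\end{equation}
Choose $b\in(\bar\alpha_{n-1},k_{cn})$ so close to $k_{cn}$ that $g_{n0}(b-\bar\alpha_{n-1})\ge(M+1)(1-b^2/k_{cn}^2)$. When $x_n\ge b$, we have $g_{n0}w_n\ge M+1$ and $u\le-w_n$, so $\dot x_n\le-1$. Symmetrically, $\dot x_n\ge1$ when $x_n\le-b$. Therefore
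\begin{equation}\label{xn}
|x_n(t)|\le\max\{b,\ |x_n(0)|-t\}.
\end{equation}
So $q_n$ is bounded away from zero, and $|w_n|\le2k_{cn}/q_n$ is bounded.

\medskip
\textbf{Continuation:} For $m\le n$, Lemma \ref{barrier} and (\ref{F}) give the following fact.
\begin{quote}
(C) While $|w_1|,\ldots,|w_m|$ and $\hat\theta_1,\ldots,\hat\theta_{m-1}$ are at most $c$, the point $p_m$ lies in a compact set $\mathcal C_m\subset O_m$ determined by $c$ and the $\bar\alpha_i$.
\end{quote}
Indeed, with $\nu$ and the margins $\eta_i>0$ supplied by the lemma, take $\mathcal C_1=\{r\in\mathcal R,\ |z_1|\le\nu\mu\}$ and
\[
\mathcal C_i=\{p_{i-1}\in\mathcal C_{i-1},\ 0\le\hat\theta_{i-1}\le c,\ |\alpha_{i-1}|\le\bar\alpha_{i-1},\ |x_i|\le k_{ci}-\eta_i\}.
\]
By the steps above, (C) applies with $m=n$ on $[0,\omega)$. Hence $P_n$ and $Q_n$ are bounded. By (\ref{law}), $\hat\theta_n$ is then the state of a stable linear filter with bounded input $Q_nw_n^2$. So $\hat\theta_n$ and $u$ are bounded, and Lemma \ref{ode} gives $\omega=\infty$.

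These bounds are uniform over compact sets of admissible data. After a time that is uniform over such a set, (\ref{first}) and (\ref{xn}) give $\hat\theta_i^2\le1+\bar\alpha_i^2/\sigma_i$ for $i<n$, and $|x_n|\le b$. From then on $c$ can be chosen independently of the initial data. The same is then true of the bound on the filter input, and of the ultimate bounds on $\hat\theta_n$ and $u$. This proves the main result.

\begin{theorem}
Let Assumptions 1 and 2 hold. Every solution of (\ref{plant}), (\ref{law}) that has admissible initial data and satisfies (\ref{F}) exists on $[0,\infty)$ and has the following properties.
\begin{enumerate}
\item[\rm(i)] $|z_1(t)|<\mu(t)$ for all $t\ge0$. In particular, $|z_1(t)|<\mu_{T_0}$ for $t\ge T_0$.
\item[\rm(ii)] $|x_i(t)|<k_{ci}$ for all $t\ge0$ and $i=1,\ldots,n$.
\item[\rm(iii)] The signals $x_i,e,z_i,w_i,\hat\theta_i,\alpha_i,u$ are bounded, and they are semi-globally uniformly ultimately bounded. That is, for given $\bar\alpha_i$ they obey a bound independent of the initial data, after a time that is uniform over compact sets of admissible data.
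\end{enumerate}
\end{theorem}

\begin{remark}
The proof holds for arbitrary smooth nonnegative $P_i$ and $Q_i$, including $P_i=Q_i=0$. The fuzzy and damping terms affect whether (\ref{F}) holds. Once it holds, only their sign and regularity matter.
\end{remark}

We turn to an unknown control direction. For $i=n$, Assumption 1 is weakened to
\begin{equation}\label{unknown}
0<g_{n0}\le|\partial f_n/\partial u|\le g_{n1}\quad\text{on }\Omega_x\times\mathbb R .
\end{equation}
By continuity, $\partial f_n/\partial u$ has a constant sign $\kappa\in\{1,-1\}$ on this set. The virtual controls and adaptation laws are kept, and the input is replaced by
\begin{equation}\label{nuss}
u=N(\zeta)G_nw_n,\qquad \dot\zeta=G_n|w_n|\,(|w_n|-\delta)_+,\qquad N(\zeta)=\exp(\zeta^2)\cos\frac{\pi\zeta}2,
\end{equation}
with $\delta\ge0$ and any $\zeta(0)$. The controller of \cite{wu2023} is the case $\delta=0$ (see Remark \ref{variant}), and $\delta>0$ adds a dead zone. Assume again admissible data and (\ref{F}). Steps $1,\ldots,n-1$ and (C) are unaffected, so only Step $n$ has to be redone.

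By (C) with $m=n-1$, the arguments of $\alpha_{n-1}$ stay in a compact subset of its domain. Their time derivatives do not involve $u$ and are bounded. Hence $\dot\alpha_{n-1}$ is bounded. Write $w,z,q,k,\alpha$ for $w_n,z_n,q_n,k_{cn},\alpha_{n-1}$. Differentiating $w=z/q$ gives
\[
\frac{\dot w}{1+w^2}=\frac{z^2+k^2-\alpha^2}{k^2(q^2+z^2)}\,\dot x_n-\frac{q}{q^2+z^2}\,\dot\alpha .
\]
On the compact rectangle $|x_n|\le k$, $|\alpha|\le\bar\alpha_{n-1}$, the functions $q$ and $z$ have no common zero. So both coefficients are bounded, and the first has a positive lower bound. Inserting (\ref{last}), where now $g_{n0}\le\kappa g\le g_{n1}$, we obtain constants $c_0,\gamma_0,\gamma_1$ such that
\begin{equation}\label{wdot}
\frac{\dot w}{1+w^2}=\gamma(t)u+\Delta(t),\qquad 0<\gamma_0\le\kappa\gamma(t)\le\gamma_1,\qquad|\Delta(t)|\le c_0 .
\end{equation}

Let $U=\int_0^{|w|}(s-\delta)_+(1+s^2)^{-1}ds$. It is nonnegative and tends to infinity with $|w|$. By (\ref{nuss}) and (\ref{wdot}),
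\begin{equation}\label{Udot}
\dot U\le\gamma N(\zeta)\dot\zeta+c_0(|w|-\delta)_+ .
\end{equation}
Since $G_n\ge1$, the last term is at most $c_1\dot\zeta+c_2$. Here $(c_1,c_2)=(c_0/\delta,0)$ if $\delta>0$, and $(c_1,c_2)=(c_0,c_0)$ if $\delta=0$. As $\dot\zeta\ge0$, integration yields
\begin{equation}\label{Uint}
0\le U(t)\le U(0)+c_2t+I(\zeta(t)),\qquad
I(v)=\int_{\zeta(0)}^{v}\big[c_1+\gamma_1(\kappa N(s))_+-\gamma_0(-\kappa N(s))_+\big]ds .
\end{equation}

We now compare successive lobes of $N$, in the manner of \cite{nussbaum1983,ge2004}. Let $\ell>|\zeta(0)|+1$ be an even integer with $\kappa\cos(\pi\ell/2)=-1$. Then $\kappa N\le0$ on $[\ell-1,\ell]$, and $\kappa N\le-\frac12\exp(\ell^2)$ on $[\ell,\ell+\frac12]$. Hence
\[
I(\ell+\tfrac12)\le2\ell c_1+2\ell\gamma_1\exp\big((\ell-1)^2\big)-\tfrac14\gamma_0\exp(\ell^2),
\]
which tends to $-\infty$ along such $\ell$. Given $T<\infty$, choose $\ell$ with $I(\ell+\frac12)<-U(0)-c_2T$. By (\ref{Uint}), the continuous nondecreasing function $\zeta$ cannot reach $\ell+\frac12$ on $[0,\min\{T,\omega\})$. So $\zeta$ is bounded on that interval, and by (\ref{Uint}) so are $U$ and $w$. The continuation argument then bounds $\hat\theta_n$ and $u$ there and excludes $\omega\le T$. If $\delta>0$, then $c_2=0$ and no bound depends on $T$. We have proved the following.

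\begin{theorem}
Let Assumptions 1 and 2 hold, with (\ref{unknown}) in place of Assumption 1 for $i=n$, and let $u$ be given by (\ref{nuss}). Every solution that has admissible initial data and satisfies (\ref{F}) exists on $[0,\infty)$ and has properties {\rm(i)} and {\rm(ii)} of Theorem 1. The signals $x$, $e$, $z_1,\ldots,z_n$, and $w_i,\hat\theta_i,\alpha_i$ for $i<n$, are bounded on $[0,\infty)$. The signals $w_n,\hat\theta_n,\zeta,u$ are bounded on every finite interval if $\delta=0$, and on $[0,\infty)$ if $\delta>0$.
\end{theorem}

\begin{remark}\label{variant}
The law $\dot\zeta=G_nw_n^2$ is the one used in the second example of \cite{wu2023}. The general formula printed there lacks a factor $q_n$ in one term, and reads $\dot\zeta=G_n'w_n^2$ with $G_n'=G_n+\frac12w_{n-1}^2q_n(1-q_n)$. By (\ref{first}), $1\le G_n'/G_n\le1+k_{cn}^2/8$. The proof for $\delta=0$ therefore covers this version too, with $\gamma G_n/G_n'$ in place of $\gamma$ in (\ref{Udot}).
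\end{remark}

\section{Feasibility Check}
In \cite[Section 4]{wu2023} it is required that $\sup_\Omega|\alpha_{i-1}|<k_{ci}$ for $i=2,\ldots,n$. In the set $\Omega$, the reference signals range within their bounds and the error coordinates are at most $\sqrt{2V(t)}$ in modulus, where $V$ is the Lyapunov function of that paper. We read the first error coordinate as $e$, the one that occurs in $V$. By its definition, $V\ge e^2/2$ and $V\ge z_i^2/2$ for $i\ge2$. Thus $\Omega$ contains the trajectory, and the requirement implies (\ref{F}). No stability estimate is needed for this implication.

Some condition of this kind is unavoidable. If $\dot x_1=x_2$ and $|x_2|<k_{c2}$, no controller can follow a sufficiently fast sinusoid of amplitude greater than $\mu_{T_0}$ to within $\mu_{T_0}$.

Both $\Omega$ and (\ref{F}) refer to the solution. For a known direction we add a sufficient test that does not. It is a first-contact argument of the kind used in \cite{mishra2023}, and Section 3 does not depend on it.

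Put $\alpha_0=y_d$ and $z_{n+1}=b_{n+1}=0$, and choose positive $C^1$ functions $b_1(t),\ldots,b_n(t)$. Let $B$ be the set of $(t,x,\hat\theta)$ such that $p_n\in O_n$, $|z_i|\le b_i(t)$ and $\hat\theta_i\ge0$ for all $i$, and
\[
\hat\theta_i\le\bar\theta_i:=\max\{\hat\theta_i(0),\ k_{c(i+1)}/\sqrt{\sigma_i}\},\qquad i<n .
\]
Let $M_i$ be an upper bound for $|f_i(\bar x_i,0)+d_i-\dot\alpha_{i-1}|+|\dot b_i|$ over $B$ and all $|d_j|\le D_j$, with $\dot\alpha_{i-1}$ expanded by the chain rule.

\begin{proposition}\label{test}
Consider (\ref{plant}), (\ref{law}) under Assumptions 1 and 2, with admissible data such that $|z_i(0)|<b_i(0)$ for all $i$. Suppose that $\sup_B|\alpha_i|<k_{c(i+1)}$ for $i<n$, and that for every $i\le n$
\begin{equation}\label{face}
|\alpha_i|>b_{i+1}+M_i/g_{i0}\quad\text{at the points of $B$ where }|z_i|=b_i .
\end{equation}
Then (\ref{F}) holds.
\end{proposition}
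\begin{proof}
On $[0,\omega)$ we have $|\alpha_i|<k_{c(i+1)}$ for $i<n$. So (\ref{first}) holds with $k_{c(i+1)}$ in place of $\bar\alpha_i$, which gives $0\le\hat\theta_i\le\bar\theta_i$. Suppose that $t^*<\omega$ is the first time at which some $|z_i|$ equals $b_i$. Up to $t^*$ the solution lies in $B$, and
\[
\dot z_i=f_i(\bar x_i,0)+d_i-\dot\alpha_{i-1}+g_i(t)(\alpha_i+z_{i+1}),\qquad g_i(t)\ge g_{i0}.
\]
The signs of $\alpha_i$ and $z_i$ are opposite, and by continuity the inequality in (\ref{face}) holds just before $t^*$. So $|z_i|-b_i$ is negative and decreasing just before $t^*$, and cannot vanish at $t^*$. Hence the solution never leaves $B$.
\end{proof}

\section{Illustration}
The first example shows that the hypotheses of Theorem 1 can be verified in advance. The second shows that the restriction to finite intervals in Theorem 2 cannot be dropped when $\delta=0$.

\medskip
\textit{Example 1:} Let $n=2$, $f_1=x_2$ and $D_1=0.1$, and let $f_2$ be any smooth function satisfying Assumption 1. Take $y_d=0.5\sin t$, $k_{c1}=2$, $k_{c2}=10$ and
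\[
\mu_0=\mu_{T_0}=\tau=0.5,\quad\lambda=\tfrac13,\quad K_1=1,\quad a_1=2,\quad\sigma_1=100,\quad\hat\theta_1(0)\in[0,1].
\]
Then $0.5\le\mu\le1$, $|\dot\mu|\le0.5$ and $\bar\theta_1=1$. Choose $b_1=\mu/2$ and $b_2=2$. On $B$ we have $|e|\le1$, $|w_1|\le2\pi$ and $|e|/\varphi\le1/\pi$. Since $\|S_1\|\le1$,
\[
|\alpha_1|\le\frac1\pi+2\pi\Big(1+\frac18+\frac1{32}+\frac18\Big)<8.4<k_{c2}.
\]
We may take $g_{10}=1$ and $M_1=0.85$. Where $|z_1|=b_1$, we have $|\alpha_1|\ge|w_1|\ge\pi>b_2+M_1$. The constant $M_2$ can be taken finite and independent of $K_2$, because on $B$ both $x_2$ and the arguments of $\alpha_1$ range in compact sets on which $f_2(x,0)$ and $\alpha_1$ are smooth. Where $|z_2|=b_2$, we have $|u|\ge2(1+K_2)$. Proposition \ref{test} and Theorem 1 therefore apply whenever $K_2\ge M_2/(2g_{20})$, for all admissible data with $|z_1(0)|<0.5$ and $|z_2(0)|<2$.

\medskip
\textit{Example 2:} Consider
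\[
\dot x_1=x_2+d_1(t),\qquad\dot x_2=u+d_2(t),\qquad y_d=0,
\]
with the input (\ref{nuss}), $\delta=0$, and any design constants such that $\mu(0)<k_{c1}$. Fix $0<\varepsilon<k_{c2}$. We construct a solution first and read off the disturbances afterwards. Set
\[
x_1\equiv0,\qquad\hat\theta_1\equiv0,\qquad x_2=\varepsilon\exp(-\zeta^2),
\]
so that $w_1\equiv\alpha_1\equiv0$. With these substitutions, let $(\zeta,\hat\theta_2)$ solve its two update laws from $(0,0)$.

The point $p_2$ stays in the compact subset $\{r\in\mathcal R,\ x_1=\hat\theta_1=0,\ 0\le x_2\le\varepsilon\}$ of $O_2$. Hence $w_2,P_2,Q_2$ are bounded, and so are $\hat\theta_2\ge0$, $G_2$ and $\dot\zeta$. In particular, $(\zeta,\hat\theta_2)$ exists for all $t\ge0$. The functions
\[
u=\frac{\varepsilon G_2}{q_2}\cos\frac{\pi\zeta}2,\qquad\dot x_2=-2\varepsilon\zeta\exp(-\zeta^2)\,\dot\zeta
\]
are bounded as well. Therefore $d_1(t):=-x_2(t)$ and $d_2(t):=\dot x_2(t)-u(t)$ are bounded continuous disturbances, and the constructed functions form the closed-loop solution for them.

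The data are admissible, and (\ref{F}) holds with $\bar\alpha_1=0$. However,
\[
\dot\zeta\ge w_2^2\ge\varepsilon^2\exp(-2\zeta^2),
\]
which forces $\zeta(t)\to\infty$. Both versions of the update law in Remark \ref{variant} are covered, since $w_1\equiv0$. So the boundedness of $\zeta$ asserted in \cite{wu2023} fails on $[0,\infty)$. The gap is the one described in \cite{psillakis2010}: the lemma taken from \cite{ge2004} gives bounds on a finite interval, and these may grow with its length.

\section{Conclusion}
Under its feasibility condition, the tracking theorem of \cite{wu2023} for a known control direction follows from inequality (\ref{key}), a sign check on $\dot x_n$ and continuation of solutions. For an unknown direction, one further scalar estimate gives global existence, tracking and the constraints under the same condition. The Nussbaum variable of the original design can drift to infinity under bounded disturbances. With a dead zone of any positive width, all signals of every feasible solution are bounded.

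\end{document}
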